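\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{\textbf{A Folk Theorem for Qubit Quantizations of Large Lipschitz Games, with Applications to the Volunteer's Dilemma}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum versions of social dilemmas, such as the volunteer's dilemma, are usually analyzed for one family of entangling gates and often for restricted strategies. We ask what any quantization of a two-action game can achieve when each player holds one qubit, the classical game remains playable, and every local quantum operation is allowed. We show that every equilibrium outcome is \emph{flip-stable}: no player gains by reversing their own action without seeing it. Our main result is a converse for $n$-player games with payoffs in $[0,1]$ in which one player's action changes another's payoff by $o((\log\log n)^{-2})$. For every flip-stable distribution there is an Eisert--Wilkens--Lewenstein entangler under which the common strategy $\ii Z$ yields that distribution's payoffs and is a Nash equilibrium, both up to errors that vanish as $n$ grows. If the stability margins are bounded away from zero, the equilibrium is exact and strict. As applications, we find the limiting optimal welfare of public goods games with a Lipschitz benefit. We show that large threshold volunteer's dilemmas needing a fixed fraction below one half of the players can provide the good at nearly minimal cost, even under a small constant rate of Pauli noise. For Diekmann's original dilemma with large $n$, we give a permutation-invariant entangler with a strict symmetric equilibrium in which someone always volunteers and fewer than 30 players do so on average.
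\end{abstract}

\section{Introduction}

In the volunteer's dilemma of Diekmann \cite{diekmann}, a group obtains a benefit provided that one of its members pays a cost. At the symmetric equilibrium of this game, the probability that nobody pays grows with the size of the group, which makes the game a standard model of the bystander effect. Its variants let the volunteers split the cost \cite{weesie} or require many volunteers \cite{palfrey}.

Koh, Kumar, and Goh \cite{koh} quantized the cost-sharing variant using the scheme of Eisert, Wilkens, and Lewenstein (EWL) \cite{ewl}. A referee applies an entangling gate $J$, each player acts on one qubit, and the referee applies $J^\dagger$ and measures. They proved that, for an even number of players, the profile $A^n$ in which everyone applies $A=\ii Z$ is a Pareto optimal Nash equilibrium. Their players are confined to a two-parameter family of unitaries. This matters, because in their equilibria everyone volunteers with certainty, and a player with all unitaries at hand could opt out.

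This raises a question about the method as a whole. Suppose that the players may perform any quantum operation, and that the designer may choose any quantization with one qubit per player that contains the classical game. We call such a quantization \emph{faithful}. Which payoffs can then be sustained in equilibrium?

We answer this question for large games in which each player has little influence on any other player's payoff. Call a distribution over action profiles \emph{flip-stable} if no player gains, on average, by always doing the opposite of what the distribution assigns to them. We have three main results.

First, every Nash equilibrium of every faithful quantization has a flip-stable outcome (Theorem~\ref{thm:necessary}). This holds for all two-action games and any number of players.

Second, and principally, flip-stability is asymptotically the only constraint on payoffs (Theorem~\ref{thm:folk}). Suppose that payoffs lie in $[0,1]$ and that one player's action changes another's payoff by at most $\delta=o((\log\log n)^{-2})$. No symmetry is assumed. Then the payoffs of any flip-stable distribution are attained up to $o(1)$, for all players at once, at an $o(1)$-Nash equilibrium of an EWL game. If the stability margins are bounded away from zero, the equilibrium is exact and strict against all quantum channels. The equilibrium profile is always $A^n$, and only the entangler depends on the target. We call this a folk theorem because it describes a whole set of equilibrium payoffs; the game itself is played once.

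Third, we obtain strict equilibria for large volunteer's dilemmas, whose sharp thresholds put them outside the class above. If a fraction $\kappa<1/2$ of the players is needed, the good can be provided at nearly minimal cost under Pauli noise whose rate does not depend on $n$ (Corollary~\ref{cor:threshold}). For Diekmann's game without noise, an entangler that treats all players identically provides the good with certainty, using fewer than 30 volunteers on average (Theorem~\ref{thm:diekmann}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the classical notions. Section~\ref{sec:quantum} proves the two halves of the folk theorem. Section~\ref{sec:volunteers} treats public goods and volunteering, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related work}\label{sec:related}

The strategy $\ii Z$ is the one with which EWL resolved the prisoner's dilemma \cite{ewl}. Benjamin and Hayden showed that this equilibrium disappears once all unitaries are allowed \cite{comment}. They also found particular three- and four-player games in which a Greenberger--Horne--Zeilinger (GHZ) entangler supports unitary equilibria against all channels, including one that improves on a classical dominant-strategy equilibrium \cite{bh}. Those examples are the closest precedent for our equilibria. Landsburg classified the mixed unitary equilibria of generic two-player games under the standard entangler \cite{landsburg}. Chen, Hogg, and Beausoleil gave mixed equilibria of the linear public goods game that recover half of the surplus with one qubit per player, and more with several \cite{chb}.

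For the volunteer's dilemma, Hebdon and Koh found how much GHZ-type entanglement the equilibria of \cite{koh} need within the two-parameter strategy set, leaving other resource states aside \cite{hebdon}. The game has also been run on noisy hardware \cite{diaz}. We know of no earlier characterization of equilibrium payoffs over all entanglers for a general class of multiplayer games. The quantum folk theorem of Ikeda and Aoki concerns repeated play \cite{ikeda}.

Faithfulness is the strong reproducibility criterion of \"Ozdemir, Shimamura, and Imoto \cite{ozdemir}, extended here to mixed states and channels. The unitary case of the argument for Theorem~\ref{thm:necessary} rests on their observation that a player's two classical moves differ by a traceless unitary. Flip-stability is an instance of the $\Phi$-equilibria of Greenwald and Jafari \cite{greenwald}, and Lipschitz games were studied by Azrieli and Shmaya \cite{azrieli}.

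Van Enk and Pike argued that quantization replaces a game by a different classical game \cite{vanenk}. Our result identifies a classical counterpart at the level of payoffs. Flip-stability is the equilibrium condition for a mediator who adds a secret random string to the players' chosen actions. For mediators that act on the players' behalf, see \cite{monderer}.

Our constructions borrow the discretization of errors from quantum error correction \cite{nc}, cluster states \cite{briegel}, the noise stability of majority \cite{peres,odonnell}, sparsification by sampling \cite{althofer}, and one-axis twisting \cite{kitagawa}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Game-theoretic concepts}

A \emph{binary game} consists of payoff functions $u_i:\{0,1\}^n\to\mathbb R$ for $i\in[n]$. We identify a binary string with its support. We write $\wt(x)=|x|$ for its weight, $e_i$ for the $i$-th unit vector, and $\oplus$ for addition modulo 2. If $x$ has distribution $\mu$, then $u(\mu)=\Ex\,u(x)$, and $\mu^{i}$ denotes the distribution of $x\oplus e_i$. Logarithms are natural, and $[\,\cdot\,]$ around a statement is its indicator.

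\begin{definition}[Flip-stability]
The \emph{margin} of player $i$ at $\mu$ is
\[
\Delta_i(\mu)=u_i(\mu)-u_i(\mu^{i}).
\]
The distribution $\mu$ is \emph{flip-stable} if $\Delta_i(\mu)\ge0$ for every $i$.
\end{definition}

A correlated equilibrium \cite{aumann} requires flipping to be unprofitable on each of the events $x_i=0$ and $x_i=1$. Flip-stability requires only the sum of these two inequalities.

\begin{definition}[Lipschitz game]
A function $u:\{0,1\}^n\to[0,1]$ is \emph{$\delta$-Lipschitz away from $i$} if $|u(x)-u(x\oplus e_j)|\le\delta$ for all $x$ and all $j\ne i$. A binary game is \emph{$\delta$-Lipschitz} if each $u_i$ takes values in $[0,1]$ and is $\delta$-Lipschitz away from $i$.
\end{definition}

\subsection{Classical volunteer's dilemmas}

Let $x_i=1$ mean that player $i$ volunteers. For a benefit $b>0$, a cost $c>0$, and an integer threshold $K\ge1$, the \emph{threshold volunteer's dilemma} has payoffs
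\begin{equation}\label{eq:vd}
u_i(x)=b\,[\wt(x)\ge K]-c\,x_i .
\end{equation}
No distribution gives an average payoff above $\max\{0,b-cK/n\}$. If $b<c$, volunteering is strictly dominated, so nobody volunteers in any correlated equilibrium.

Diekmann's game is the case $K=1$ and $b>c$. Its symmetric equilibrium pays each player $b-c$, and nobody volunteers with probability $(c/b)^{n/(n-1)}$ \cite{diekmann}. In contrast with the cost-sharing game, every additional volunteer here is wasteful.

\section{A folk theorem for quantum games}\label{sec:quantum}

\subsection{Game setup}

\begin{definition}[Faithful quantization]
A \emph{quantization} consists of an $n$-qubit state $\rho$ and a measurement (POVM) $(\Pi_x)_{x\in\{0,1\}^n}$. Player $i$ applies an arbitrary quantum channel to qubit $i$, the state is measured, and the payoffs are $u_i(x)$. The quantization is \emph{faithful} if each player has two channels $\mathcal C_{i,0},\mathcal C_{i,1}$ such that, for every $x$, the profile $(\mathcal C_{1,x_1},\dots,\mathcal C_{n,x_n})$ gives the outcome $x$ with certainty.
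\end{definition}

Channels include all mixed strategies. A profile is an \emph{$\varepsilon$-Nash equilibrium} if no player can gain more than $\varepsilon$ by changing their channel, and a \emph{Nash equilibrium} if this holds with $\varepsilon=0$. It is \emph{strict} if every change of channel lowers the payoff of the player who makes it.

Let $X,Y,Z$ be the Pauli matrices. An \emph{entangler} is an $n$-qubit unitary $J$ that commutes with every $Y_i$. Its \emph{EWL game} has initial state $J\ket{0^n}$ and measurement basis $\{J\ket x\}$. This quantization is faithful, with classical moves $I$ and $Y$. The gate used in \cite{koh} is the entangler $\e^{-\ii\pi Y^{\otimes n}/4}$; that paper labels the two measurement results the other way round. We write $A^n$ for the profile in which everyone applies $A=\ii Z$.

Some of our results allow \emph{Pauli noise of rate $p$}. This means that each qubit, independently, suffers random Pauli errors just before and just after its owner's move, and is \emph{faulty} (suffers some error other than $I$) with probability at most $p$. The errors are unobserved and independent of the strategies. The gates $J$ and $J^\dagger$ are ideal. There is no noise unless we say so.

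\subsection{Analytical expressions for the outcome distribution}

For $s\in\{\pm1\}^n$, let $\ket{s}_Y=\bigotimes_j(\ket0+\ii s_j\ket1)/\sqrt2$. We identify a function $g:\{\pm1\}^n\to\mathbb C$ with the vector $2^{-n/2}\sum_s g(s)\ket s_Y$. Write $\chi_x(s)=\prod_{j\in x}s_j$, and let $s^E$ be $s$ with the coordinates in $E$ negated.

Under this identification, $\ket{0^n}$ is the constant function 1, and $\ket x$ is $\chi_x$ up to a phase. The operator $Y_j$ multiplies by $s_j$, and $Z_j$ sends $g(s)$ to $g(s^{\{j\}})$. An entangler is precisely multiplication by a function $f$ with $|f|=1$. Measuring a unit vector $g$ in the computational basis gives $x$ with probability $|\hat g(x)|^2$, where $\hat g(x)=\Ex_s[g(s)\chi_x(s)]$. We call this distribution the \emph{spectrum} of $g$.

Up to a phase, every Pauli operator can be written as $Y^DZ^EA^{\otimes n}$ with $D,E\subseteq[n]$. If it is applied between $J$ and $J^\dagger$, the final state is, up to a phase,
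\begin{equation}\label{eq:final}
g_{D,E}(s)=\chi_D(s)\,\overline{f(s)}\,f(-s^E).
\end{equation}
We will repeatedly use the following \emph{parity rule}: if $g(s^T)=g(s)$ for all $s$, then $\hat g(x)=0$ unless $|x\cap T|$ is even.

We also need standard facts about the majority function on an odd number $w$ of signs. It has mean zero. Let $\mathcal S$ be drawn from its spectrum. Then $\Prob[j\in\mathcal S]$ equals the probability that negating coordinate $j$ changes the majority, and is at most $w^{-1/2}$ \cite[Chapter 2]{odonnell}. Moreover, there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:peres}
\Ex\big[1-(1-2q)^{|\mathcal S|}\big]\le C_0\sqrt q\qquad(0\le q\le\tfrac12).
\end{equation}
This is the noise sensitivity bound for majority; see \cite{peres} or \cite[Section 5.5]{odonnell}.

\begin{lemma}\label{lem:maj}
Let $y(s)=(y_1(s),\dots,y_{2L}(s))$ list the majorities of $s$ on $2L$ disjoint sets of odd size $w$, and let $s$ be uniform.
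\begin{enumerate}
\item Negating one fixed coordinate changes $y$ with probability at most $w^{-1/2}$. Negating the coordinates independently, each with probability at most $p\le\frac12$, changes $y$ with probability at most $C_0L\sqrt p$.
\item Let $F(s)$ depend only on $y(s)$, with $\Ex|F|^2=1$, and let $N$ be drawn from the spectrum of $F$. For every $i\in[n]$ and $\delta\in[0,1]$,
\[
\Prob[i\in N]\le w^{-1/2},\qquad \Ex\min\{1,\delta|N|\}\le4C_0L\sqrt\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A coordinate enters at most one majority, which gives the first claim of a). If coordinate $j$ is negated with probability $p_j\le p$, a given majority changes with probability $\frac12\Ex[1-\prod_{j\in\mathcal S}(1-2p_j)]\le\frac12C_0\sqrt p$. A union bound completes a).

For b), expand $F=\sum_{T\subseteq[2L]}c_T\prod_{t\in T}y_t$. The $y_t$ have mean zero and use disjoint variables, so different terms have disjoint spectra. Thus $N$ can be sampled by choosing $T$ with probability $|c_T|^2$ and taking the union of independent spectral samples of the $y_t$ with $t\in T$. This gives the bound on $\Prob[i\in N]$. The function $r\mapsto\min\{1,\delta r\}$ is subadditive and at most $2(1-(1-\delta)^r)$. Applying \eqref{eq:peres} with $q=\delta/2$ to each of the at most $2L$ samples gives the last bound.
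\end{proof}

\subsection{Equilibrium outcomes are flip-stable}

\begin{theorem}\label{thm:necessary}
In any faithful quantization of any binary game, the outcome distribution $\mu$ of an $\varepsilon$-Nash equilibrium satisfies $\Delta_i(\mu)\ge-\varepsilon$ for all $i$. In particular, the outcome of a Nash equilibrium is flip-stable.
\end{theorem}

\begin{proof}
The $2^n$ classical profiles produce perfectly distinguishable states in a space of dimension $2^n$. These states therefore form an orthonormal basis $\{\ket{\psi_x}\}$, and $\Pi_x=\ket{\psi_x}\bra{\psi_x}$.

Fix $i$. It suffices to find a unitary $F$ on qubit $i$ that sends every $\psi_x$ to $\psi_{x\oplus e_i}$ up to a phase. Applying $F$ after the equilibrium strategy then turns $\mu$ into $\mu^i$, for a gain of $-\Delta_i(\mu)$. Note that $\psi_x$ and $\psi_{x\oplus e_i}$ have the same reduced state on the qubits other than $i$.

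\smallskip\noindent\underline{Case 1: qubit $i$ is unentangled in every $\psi_x$.} The other players cannot affect its reduced state, so it is a pure state $v_{x_i}$ depending only on $x_i$. Orthogonality of $\psi_x$ and $\psi_{x\oplus e_i}$ gives $v_0\perp v_1$. Let $F$ exchange $v_0$ and $v_1$.

\smallskip\noindent\underline{Case 2: qubit $i$ is entangled in some $\psi_x$.} It is then entangled in $\psi_{x\oplus e_i}$ as well. Let $v\ne0$ lie in the support of the state obtained when only the players $j\ne i$ apply $\mathcal C_{j,x_j}$. Each Kraus operator of $\mathcal C_{i,x_i}$ sends $v$ to a multiple of $\psi_x$, and some multiple is nonzero. Hence $v$ has Schmidt rank two between qubit $i$ and the rest, so the map $M\mapsto(M\otimes I)v$ is injective. The Kraus operators are therefore proportional, and $\mathcal C_{i,x_i}$ is unitary. The same argument applies to $\mathcal C_{i,1-x_i}$.

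Call the two unitaries $V_0,V_1$, with phases chosen so that $F=V_1V_0^\dagger$ lies in $\mathrm{SU}(2)$. Write $F=r_0I+\ii(r_1X+r_2Y+r_3Z)$ with real coefficients. Whenever $z_i=0$, we have $F\psi_z\propto\psi_{z\oplus e_i}$, and so $r_0=\operatorname{Re}\bra{\psi_z}F\ket{\psi_z}=0$. Thus $F^2=-I$, and $F$ also sends $\psi_{z\oplus e_i}$ back to $\psi_z$ up to a phase.
\end{proof}

For example, take the prisoner's dilemma of \cite{ewl}, with payoffs $(3,3)$, $(0,5)$, $(5,0)$, and $(1,1)$. Let $\pi_r$ be the probability that exactly $r$ players defect. Adding the two margins gives $-4\pi_0+\pi_1+2\pi_2\ge0$. Adding one tenth of this expression to the average payoff $3\pi_0+\frac52\pi_1+\pi_2$ bounds that payoff by $13/5$. Hence no faithful quantization has an equilibrium close to the cooperative payoff 3.

\subsection{An entangler for a given lottery}

We now construct an entangler under which $A^n$ approximately carries out a prescribed lottery. Up to a small error in payoffs, a deviating player can do nothing except flip their own action blindly with some probability.

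\begin{theorem}\label{thm:entangler}
There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, $m=2^k$, $L=20k+5$, and $n\ge2Lm$. Let $\mu$ be the distribution of a uniformly chosen entry of a list of $m$ strings in $\{0,1\}^n$. There is an entangler, depending only on the list, for which the following holds under any Pauli noise of rate $p\le\frac12$.

Suppose that player $i$ applies $A$ followed by a channel $\Lambda$, and all other players apply $A$. For $P\in\{I,X,Y,Z\}$, let $\nu_P$ be the outcome distribution when $\Lambda$ is the unitary $P$.
\begin{enumerate}
\item For every $\Lambda$, the outcome distribution is a convex combination $\sum_Pq_P\nu_P$, in which $q_I=1$ only if $\Lambda$ is the identity channel.
\item If $\delta\in[0,1]$ and $u:\{0,1\}^n\to[0,1]$ is $\delta$-Lipschitz away from $i$, then
\[
|u(\nu_I)-u(\mu)|\le\eta,\qquad |u(\nu_Y)-u(\mu^i)|\le\eta,\qquad
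\Big|u(\nu_P)-\frac{u(\mu)+u(\mu^i)}2\Big|\le\eta\quad(P=X,Z),
\]
where
\begin{equation}\label{eq:eta}
\eta=C\Big(2^{-k}+k\sqrt\delta+(k/n)^{1/4}+\sqrt k\,p^{1/4}+\delta np\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Every channel is $A$ followed by some channel, so the theorem covers all deviations. Part a) has no error term, and this is what will give exact equilibria.

\begin{proof}
\underline{Step 1: the construction.} Index the list as $(x^a)$ with $a\in\{\pm1\}^k$. For $t\in[L]$, let \emph{block} $t$ consist of the players congruent to $t$ modulo $L$. Call the five residue classes modulo 5 \emph{teams}. Each team is a union of $L/5$ blocks, and each block has at least $2m$ players.

We first mark each entry of the list by its block parities. Change $x^a$ in at most one position per block to obtain a string $z^a$ whose blocks of odd weight are exactly
\begin{equation}\label{eq:tags}
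20r-15,\quad20r-10,\quad20r-5,\quad20r\qquad\text{for those }r\in[k]\text{ with }a_r=-1 .
\end{equation}
Since each block has at least $m$ players, we can arrange that each position is changed for at most one $a$. The blocks in \eqref{eq:tags} belong to a single team and are even in number. Hence $z^a$ has even weight in every team.

Let $w$ be the largest odd integer not exceeding $\lfloor n/L\rfloor/2$. Then $n/L<2w+4\le6w$. In block $t$, choose two disjoint sets of size $w$, and let $\sigma_t(s)$ and $\sigma'_t(s)$ be the majorities of $s$ on them. Let $y(s)$ list these $2L$ majorities, and put
\[
\alpha(s)=(\sigma_1\sigma'_1,\dots,\sigma_k\sigma'_k),\qquad \tau(s)=\prod_{t=1}^L\sigma_t .
\]
For uniform $s$, the label $\alpha(s)$ is uniform. Negating all coordinates of one block preserves $\alpha$ and negates $\tau$. As $L$ is odd, $\alpha(-s)=\alpha(s)$ and $\tau(-s)=-\tau(s)$.

The entangler is multiplication by $f=f_0f_1f_2$, where
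\begin{gather*}
f_0(s)=\begin{cases}\chi_{z^{\alpha(s)}}(s),&\tau(s)=1,\\ 1,&\tau(s)=-1,\end{cases}\\
f_1(s)=\exp\Big(\frac{\ii\pi}8\sum_{j=1}^{n-5}s_js_{j+5}\Big),\qquad
f_2(s)=\exp\Big(\frac{\ii\pi}4\sum_{j=1}^{n-1}s_js_{j+1}\Big).
\end{gather*}
The factor $f_0$ produces the lottery. The factor $f_1$ randomizes the action of a player who deviates by $X$ or $Z$. The factor $f_2$ prevents interference between different deviations. Both $f_1$ and $f_2$ are unchanged by $s\mapsto-s$.

\smallskip\noindent\underline{Step 2: proof of a).} Let $H$ be the subspace of strings whose weights in the five teams all have the same parity. Negating two teams preserves $\alpha$, $\tau$, and every $\chi_{z^a}$, so it preserves $f_0$. It also preserves $f_1$. By the parity rule, the spectrum of $\overline{(f_0f_1)(s)}\,(f_0f_1)(-s^E)$ is supported on $H$ for every $E$.

Say that $E$ \emph{cuts} a pair if it contains exactly one of its members. Then
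\[
\overline{f_2(s)}\,f_2(-s^E)=\prod_{E\text{ cuts }\{j,j+1\}}(-\ii s_js_{j+1})\;\propto\;\chi_{\Gamma E}(s),
\]
where $\Gamma E$ is the sum modulo 2 of the vectors $e_j\oplus e_{j+1}$ over the cut pairs. The map $\Gamma$ is linear. By \eqref{eq:final}, the spectrum of $g_{D,E}$ is supported on the coset $D\oplus\Gamma E\oplus H$.

Fix the errors. Inserting $Y$, $Z$, or $X$ on qubit $i$ shifts this coset by $e_i$, $\Gamma e_i$, or $e_i\oplus\Gamma e_i$, respectively. Each of these is a nonempty subset of $\{i-1,i,i+1\}$, including when $i\in\{1,n\}$. Each therefore has odd weight in one, two, or three teams, and lies outside $H$. Together with $0$ these vectors form a group, so the four cosets are distinct. The four final states thus have disjoint supports in the computational basis.

Expand the Kraus operators of $\Lambda$ as $M_r=\sum_Pc_{r,P}P$. Because the supports are disjoint, no cross term contributes to any outcome probability. Averaging over the errors gives the distribution $\sum_Pq_P\nu_P$ with $q_P=\sum_r|c_{r,P}|^2$. These weights sum to $\frac12\sum_r\operatorname{tr}M_r^\dagger M_r=1$. If $q_I=1$, every $M_r$ is a scalar and $\Lambda$ is the identity.

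\smallskip\noindent\underline{Step 3: simplifying the final state.} Fix $P$. Let $R$ be the set of players $j$ with $|j-j'|\le5$ for some faulty qubit $j'$. Then $\Prob[i\in R]\le11p$ and $\Ex|R|\le11pn$.

Fix errors for which $i\notin R$, and let $D,E$ describe the errors together with $P$. No pair appearing in $f_1$ or $f_2$ joins $i$ to a faulty qubit. Consequently,
\begin{equation}\label{eq:factor}
g_{D,E}(s)=\xi(s)\,\phi_P(s)\,f_0(s)f_0(-s^E),
\end{equation}
where $\xi$ has modulus one and depends only on the coordinates in $R$, and
\[
\phi_I=1,\qquad\phi_Y=s_i,\qquad
\phi_Z=\chi_{\Gamma e_i}\prod_{j\in\{i-5,i+5\}\cap[n]}\frac{1-\ii s_is_j}{\sqrt2},\qquad\phi_X=s_i\phi_Z .
\]
Multiplication by $\xi$ is a unitary on the qubits in $R$, so it leaves the joint distribution of the other outcome bits unchanged. Deleting $\xi$ therefore changes the expectation of $u$ by at most $\delta|R|$.

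Next, define
\[
h_E=\sum_a\chi_{z^a}F_a,\qquad F_a(s)=[\alpha(s)=a]\,\tau(s)^{|z^a\cap E|}.
\]
We claim that $f_0(s)f_0(-s^E)=h_E(s)$ whenever $y(s^E)=y(s)$. In that case $-s^E$ has the same label $a$ as $s$ and the opposite value of $\tau$. If $\tau(s)=1$, the product is $\chi_{z^a}(s)$. If $\tau(s)=-1$, it is $\chi_{z^a}(-s^E)=(-1)^{|z^a\cap E|}\chi_{z^a}(s)$, because $|z^a|$ is even. This proves the claim.

Let $\beta_E=\Prob_s[y(s^E)\ne y(s)]$. Both functions in the claim have modulus one, so replacing one by the other moves the state by at most $2\sqrt{\beta_E}$ in norm. It therefore changes the expectation of $u$ by at most $2\sqrt{\beta_E}$. Averaged over all errors, $\beta_E$ is at most $w^{-1/2}+C_0L\sqrt p$ by Lemma~\ref{lem:maj}a). By Jensen's inequality, replacing $g_{D,E}$ with $\phi_Ph_E$ for every realization of the errors changes $u(\nu_P)$ by at most
\begin{equation}\label{eq:err1}
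11p+11\delta np+2\big(w^{-1/2}+C_0L\sqrt p\big)^{1/2}.
\end{equation}

\smallskip\noindent\underline{Step 4: the spectrum of $\phi_Ph_E$.} Let $W$ be drawn from the spectrum of $\phi_P$. Expanding the formulas above shows three things. The set $W$ has at most four elements other than $i$. Two different possible values of $W$ differ in exactly two elements of $\{i-5,i,i+5\}$, which lie in different blocks. Finally, the bit $W_i$ is $0$ for $P=I$, is $1$ for $P=Y$, and is uniform for $P=X,Z$.

Write
\[
\phi_Ph_E=\sum_{a,W}\hat\phi_P(W)\,\chi_{z^a\oplus W}\,F_a .
\]
We show that the nonzero terms have disjoint spectra. Each $F_a$ is invariant under negating two blocks, so its spectrum is supported on strings whose $L$ block parities are all equal. Two terms could therefore overlap only if $z^a\oplus z^{a'}\oplus W\oplus W'$ had $0$ or $L$ blocks of odd weight. If $a\ne a'$, then by \eqref{eq:tags} this number lies between $2$ and $4k+2<L$. If $a=a'$ and $W\ne W'$, it equals 2.

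Since $\Ex|F_a|^2=1/m$, the outcome is distributed as
\[
z^a\oplus W\oplus N .
\]
Here $a$ is uniform, $N$ is drawn from the spectrum of $\sqrt m\,F_a$, and $W$ is independent of $(a,N)$.

Compare this outcome with $x^a\oplus W_ie_i$. The latter has distribution $\mu$ for $P=I$, distribution $\mu^i$ for $P=Y$, and distribution $\frac12(\mu+\mu^i)$ for $P=X,Z$. The two strings agree at $i$ unless $z^a_i\ne x^a_i$ or $i\in N$. Elsewhere they differ in at most $L+4+|N|$ positions. By Lemma~\ref{lem:maj}b), the two expectations of $u$ differ by at most
\begin{equation}\label{eq:err2}
m^{-1}+w^{-1/2}+(L+4)\delta+4C_0L\sqrt\delta .
\end{equation}
Adding \eqref{eq:err1} and \eqref{eq:err2}, and using $L\le25k$ and $w\ge n/(6L)$, proves b).
\end{proof}

The entangler has a circuit of $O(nm)$ one- and two-qubit gates. One computes $\alpha$ and $\tau$ reversibly in the $Y$ basis, applies the corresponding controlled $Y$ gates, and uncomputes. The factors $f_1$ and $f_2$ need $O(n)$ further gates. All work qubits return to their initial state, so the referee keeps no memory while the players move.

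\subsection{Symmetric Nash equilibria for flip-stable payoffs}

We can now prove the main result.

\begin{theorem}[Folk theorem]\label{thm:folk}
For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $n_0$ with the following property. Consider a $\delta$-Lipschitz binary game with $n\ge n_0$ players and $0<\delta\le\gamma(\log\log n)^{-2}$, and let $\mu$ be any distribution on $\{0,1\}^n$. There is an entangler such that:
\begin{enumerate}
\item the payoff of every player $i$ at $A^n$ is within $\varepsilon$ of $u_i(\mu)$;
\item if $\varepsilon'\ge0$ and $\Delta_i(\mu)\ge-\varepsilon'$ for all $i$, then $A^n$ is an $(\varepsilon'+\varepsilon)$-Nash equilibrium;
\item if $\Delta_i(\mu)\ge\varepsilon$ for all $i$, then $A^n$ is a strict Nash equilibrium.
\end{enumerate}
These conclusions also hold under any Pauli noise of rate $p\le\gamma\min\{(\log\log n)^{-2},(\delta n)^{-1}\}$.
\end{theorem}

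\begin{proof}
Let $m=2^k$ be the least power of two that is at least $100\varepsilon^{-2}\log(4n)$. Draw $m$ independent samples from $\mu$, and let $\tilde\mu$ be their empirical distribution. By Hoeffding's inequality, the probability that one of the $2n$ quantities $|u_i(\tilde\mu)-u_i(\mu)|$ and $|u_i(\tilde\mu^i)-u_i(\mu^i)|$ exceeds $\varepsilon/10$ is at most $4n\exp(-m\varepsilon^2/50)<1$. Fix a list for which none does.

For $n_0$ large in terms of $\varepsilon$, we have $n\ge2(20k+5)m$ and $k\le2\log\log n$. Apply Theorem~\ref{thm:entangler} to the list. In \eqref{eq:eta}, the terms $2^{-k}$ and $(k/n)^{1/4}$ tend to zero as $n\to\infty$, and the other three sum to at most $2\sqrt\gamma+\sqrt2\gamma^{1/4}+\gamma$. We can therefore choose $\gamma$ and $n_0$ so that $\eta\le\varepsilon/10$.

For each player $i$, the payoffs $u_i(\nu_I)$, $u_i(\nu_Y)$, $u_i(\nu_X)$, $u_i(\nu_Z)$ are now within $\varepsilon/5$ of
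\[
u_i(\mu),\qquad u_i(\mu)-\Delta_i(\mu),\qquad u_i(\mu)-\tfrac12\Delta_i(\mu),\qquad u_i(\mu)-\tfrac12\Delta_i(\mu),
\]
respectively. This proves a). Under the hypothesis of b), each Pauli deviation gains at most $\varepsilon'+2\varepsilon/5$. Under the hypothesis of c), each Pauli deviation other than $I$ loses at least $\varepsilon/2-2\varepsilon/5>0$. Theorem~\ref{thm:entangler}a) extends both conclusions to all channels.
\end{proof}

Theorems~\ref{thm:necessary} and~\ref{thm:folk} together give a universality statement for these games. Take any Nash equilibrium of any faithful quantization, with any initial state, measurement, and channels. Its payoffs are reproduced to within $\varepsilon$ by the single profile $A^n$, as an $\varepsilon$-Nash equilibrium of an EWL game whose entangler has $O(\varepsilon^{-2}n\log n)$ gates.

\section{Quantum volunteer's dilemmas with unrestricted strategies}\label{sec:volunteers}

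\subsection{Optimal welfare for a Lipschitz benefit}

We begin with a benefit that varies gradually with the fraction of volunteers.

\begin{corollary}\label{cor:public}
Fix $c>0$ and a Lipschitz function $B:[0,1]\to\mathbb R$ with least concave majorant $\bar B$. Let $u_i(x)=B(\wt(x)/n)-cx_i$. Let $V_n$ be the supremum of the average payoff over all Nash equilibria of all faithful quantizations. Then
\[
\lim_{n\to\infty}V_n=\max_{0\le t\le1/2}\big(\bar B(t)-ct\big).
\]
The limit is approached by EWL games in which $A^n$ is a strict Nash equilibrium.
\end{corollary}

\begin{proof}
If player $i$ volunteers with probability $t_i$ under $\mu$, then $\Delta_i(\mu)=c(1-2t_i)+O(1/n)$, uniformly in $\mu$. By Theorem~\ref{thm:necessary}, the mean $t$ of the $t_i$ at an equilibrium is at most $\frac12+O(1/n)$. By Jensen's inequality the average payoff is at most $\bar B(t)-ct$. Continuity of $\bar B$ gives the upper bound.

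Conversely, fix $t\in[0,\frac12)$. There is a random variable $T$, taking at most two values in $[0,1]$, with $\Ex T=t$ and $\Ex B(T)=\bar B(t)$. Given $T$, let the players volunteer independently with probability $T$. Every payoff tends to $\bar B(t)-ct$, and every margin tends to $c(1-2t)>0$. After a fixed affine rescaling, the game is $O(1/n)$-Lipschitz. Parts a) and c) of Theorem~\ref{thm:folk} apply with any sufficiently small $\varepsilon$. Taking the supremum over $t$ completes the proof.
\end{proof}

For large $n$, the only classical correlated equilibrium of this game pays $B(0)$. In the linear case $B(t)=bt$ with $b>c$, the limit above is $(b-c)/2$. Half of the surplus is therefore the most that one qubit per player can recover asymptotically.

\subsection{Threshold dilemmas under constant noise}

The payoffs \eqref{eq:vd} jump at the threshold. Theorem~\ref{thm:entangler} still applies to them, because its part a) does not involve payoffs.

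\begin{corollary}\label{cor:threshold}
Fix $b,c>0$ and thresholds $K_n\ge1$ with $K_n/n\to\kappa<\frac12$. For every $\varepsilon>0$ there are $p_0>0$ and $n_0$ such that, for each $n\ge n_0$, some entangler has the following property. Under any Pauli noise of rate $p_0$, the profile $A^n$ is a strict Nash equilibrium of the game \eqref{eq:vd} with $K=K_n$, and every player receives at least $b-\kappa c-\varepsilon$.
\end{corollary}

\begin{proof}
Choose a dyadic rational $t\in(\kappa,\frac12)$ with $c(t-\kappa)\le\varepsilon/2$. Choose $\eta_0>0$ with
\[
(b+2c)\eta_0<\min\{\varepsilon/2,\ c(\tfrac12-t)\}.
\]
Fix $m=2^k$ so large that $tm$ is an integer and $C2^{-k}\le\eta_0/2$. Divide the players into $m$ groups of nearly equal size, arranged in a circle. Apply Theorem~\ref{thm:entangler} to the $m$ profiles in which $tm$ consecutive groups volunteer. Under this lottery each player volunteers with probability $t$, and each profile has weight $tn+O(m)$.

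Put $\theta=(t-\kappa)/2$ and
\[
r(x)=\min\Big\{1,\max\Big\{0,\frac{\wt(x)-K_n}{\theta n}\Big\}\Big\}.
\]
Then $r(x)\le[\wt(x)\ge K_n]$, and $r=1$ on the list for large $n$. Both $r$ and $x\mapsto x_i$ are $\delta$-Lipschitz away from $i$ with $\delta=1/(\theta n)$. Since $k$ is fixed and $\delta np=p/\theta$, we have $\eta\le\eta_0$ for all large $n$ and all $p$ up to some $p_0>0$ independent of $n$.

It follows that $u_i(\nu_I)\ge b(1-\eta_0)-c(t+\eta_0)\ge b-\kappa c-\varepsilon$. Under $\nu_X$, $\nu_Y$, or $\nu_Z$, player $i$ volunteers with probability at least $\frac12-\eta_0$. The payoff is then at most $b-c(\frac12-\eta_0)$, which is less than $u_i(\nu_I)$ by the choice of $\eta_0$. Theorem~\ref{thm:entangler}a) gives strictness.
\end{proof}

When $\kappa c<b<c$, this equilibrium comes arbitrarily close to the largest feasible average payoff, while every classical correlated equilibrium pays zero.

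\subsection{Diekmann's dilemma with a permutation-invariant entangler}

The entanglers above give different roles to different players. In Diekmann's game, symmetry is the source of the difficulty, since a designer who can name a volunteer has already solved the problem. We therefore now require $J$ to commute with every permutation of the qubits.

\begin{theorem}\label{thm:diekmann}
For every sufficiently large $n$ there is a permutation-invariant entangler such that:
\begin{enumerate}
\item at $A^n$, at least one player volunteers with probability $1$;
\item at $A^n$, the expected number of volunteers is less than $30$;
\item for all $b,c>0$, the profile $A^n$ is a strict Nash equilibrium of the game \eqref{eq:vd} with $K=1$.
\end{enumerate}
In particular, every player receives more than $b-30c/n$.
\end{theorem}

\begin{proof}
Let $S=\sum_js_j$ and $\omega=3/\sqrt n$. Fix a player $i$ and put $S'=S-s_i$. Expectations are over uniform $s$, and $G$ denotes a standard Gaussian. For $t\in[0,\frac52]$, define
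\[
\beta=\tfrac12\arg\Ex\exp\big(2\ii t\sin\omega\,\cos(\omega S')\big),\qquad
\zeta(S)=t\sin(\omega S)-\beta S .
\]
For large $n$, the expectation defining $\beta$ has positive real part. We take its principal argument, so $\beta$ is continuous in $t$. The entangler is multiplication by
\[
f(s)=\exp\Big(\frac{\ii\pi}{16}S^2-\frac{\ii}2\zeta(S)\Big),
\]
with $t$ to be chosen. It depends only on $S$, so it is permutation-invariant.

Put $d=\zeta(S'+1)-\zeta(S'-1)=2t\sin\omega\cos(\omega S')-2\beta$. The choice of $\beta$ gives $\Ex\sin d=0$. By Taylor expansion, uniformly in $t$ and $s$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\beta&=t\sin\omega\;\Ex\cos(\omega S')+O(n^{-3/2}),\\
d&=2t\sin\omega\,\big(\cos(\omega S')-\Ex\cos(\omega S')\big)+O(n^{-3/2}).
\end{aligned}
\end{equation}

\smallskip\noindent\underline{Proof of a).} The function $\zeta$ is odd. By \eqref{eq:final}, the final state at $A^n$ is $\e^{\ii\zeta(S)}$, and the amplitude of $0^n$ is the real number $\Phi_n(t)=\Ex\cos\zeta(S)$. We have $\Phi_n(0)=1$.

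At $t=\frac52$, equation \eqref{eq:taylor} gives $\sqrt n\,\beta\to\beta_*=\frac{15}2\e^{-9/2}\in(0,0.1)$. The central limit theorem and the Bessel expansion $\e^{\ii t\sin\vartheta}=\sum_{l\in\mathbb Z}\mathcal J_l(t)\e^{\ii l\vartheta}$ give
\[
\lim_{n\to\infty}\Phi_n(\tfrac52)=\sum_{l\in\mathbb Z}\mathcal J_l(\tfrac52)\,\e^{-(3l-\beta_*)^2/2}.
\]
The first five terms of the alternating series $\mathcal J_0(\frac52)=\sum_{r\ge0}(-25/16)^r/(r!)^2$ show that $\mathcal J_0(\frac52)<-0.047$. The term $l=0$ is therefore less than $-0.04$. Since $|\mathcal J_l|\le1$ and $|3l-\beta_*|\ge2.9|l|$, the remaining terms contribute at most $2\sum_{l\ge1}\e^{-4.2l^2}<0.031$.

Thus $\Phi_n(\frac52)<0$ for large $n$. By continuity we can fix $t\in(0,\frac52)$ with $\Phi_n(t)=0$, which proves a).

\smallskip\noindent\underline{Proof of c).} A deviation cannot increase the probability of the benefit, which is already 1. It suffices to show that every channel $\Lambda$ other than the identity, applied by player $i$ after $A$, strictly increases $\Prob[x_i=1]$.

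The projector $J\ket0\bra0_iJ^\dagger$ is block diagonal with respect to the coordinates $(s_j)_{j\ne i}$, so we may condition on them. They are uniformly distributed. Use Bloch coordinates on qubit $i$ whose poles are the eigenvectors of $Y$, and define
\[
v_\pm=\Big(\cos\big(-\tfrac\pi4S'\pm\tfrac d2\big),\ \sin\big(-\tfrac\pi4S'\pm\tfrac d2\big),\ 0\Big).
\]
Comparing the phases of $f(s)$ at $s_i=-1$ and $s_i=1$ shows that the conditional projector has Bloch vector $v_+$. The state after $A^n$ is $f(-s)$, and the same comparison shows that the conditional state of qubit $i$ has Bloch vector $v_-$.

The channel acts on Bloch vectors by an affine map $v\mapsto Tv+r$. Hence
\begin{equation}\label{eq:bloch}
1-2\,\Prob[x_i=1]=\Ex\big[v_+\cdot(Tv_-+r)\big].
\end{equation}
We have $\Ex\,\e^{\ii\pi S'/2}=\cos^{n-1}(\pi/2)=0$ and $\Ex\sin d=0$. The product-to-sum identities then give
\[
\Ex\big[v_-v_+^{\mathsf T}\big]=\lambda\operatorname{diag}(1,1,0),\qquad\lambda=\tfrac12\Ex\cos d .
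\]
By \eqref{eq:taylor}, $\max|d|=O(n^{-1/2})$, so $\lambda\to\frac12$. Also,
\[
\lambda':=\|\Ex v_+\|\le\cos^{n-1}(\pi/4)+\tfrac12\max|d|\longrightarrow0 .
\]
Take $n$ large enough that $\lambda'<\lambda$.

The channel maps the Bloch ball into itself. Applying it to the two unit vectors on the $j$-th axis gives $|r_j|\le1-T_{jj}$. The right side of \eqref{eq:bloch} is therefore at most
\[
\sum_{j=1,2}\big(\lambda T_{jj}+\lambda'(1-T_{jj})\big)=2\lambda-(\lambda-\lambda')\sum_{j=1,2}(1-T_{jj})\le2\lambda .
\]
The identity channel attains $2\lambda$. Equality forces $T_{11}=T_{22}=1$ and $r_1=r_2=0$, so that $\Lambda$ fixes the four pure states on the first two axes. Each Kraus operator then has all four states as eigenvectors and is a scalar. Thus $\Lambda$ is the identity, which proves c).

\smallskip\noindent\underline{Proof of b).} By \eqref{eq:bloch}, each player volunteers at $A^n$ with probability $\frac12(1-\Ex\cos d)\le\frac14\Ex d^2$. By \eqref{eq:taylor} and $t\le\frac52$, the expected number of volunteers is at most
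\[
9\cdot\frac{25}4\operatorname{Var}(\cos3G)+o(1)=\frac{225}8(1-\e^{-9})^2+o(1),
\]
which is less than 30 for large $n$.
\end{proof}

Certain provision needs at least one volunteer, so the total expected cost is optimal up to a constant factor. We have not optimized the constant. For $b>c$, a classical mediator who draws lots and recommends one volunteer attains the optimum. The equilibrium above needs no recommendation, and it also exists for $b<c$, where no recommendation to volunteer would be obeyed.

\section{Conclusion}\label{sec:conclusion}

In large Lipschitz binary games, the equilibrium payoffs available from faithful quantization are described asymptotically by one linear inequality per player. The EWL circuit and the single strategy $\ii Z$ suffice to reach all of them approximately, and give strict equilibria against all channels when the inequalities hold with a fixed margin. The same inequality explains why quantization helps volunteers more than prisoners. It allows a costly action to be taken up to half of the time. That is enough when a minority of volunteers can provide the good, but it rules out full cooperation.

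These are existence results. We do not claim that $A^n$ is the only equilibrium, and our noise bounds assume ideal gates $J$ and $J^\dagger$. We do not know whether the factor $(\log\log n)^{-2}$ in Theorem~\ref{thm:folk} can be removed, or what the exact equilibrium payoff set is for a fixed small number of players. It also remains open whether the expected number of volunteers in Theorem~\ref{thm:diekmann} can be brought arbitrarily close to one.

\end{document}
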